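# Linear Predictability Implies Approximate Conditional Independence: Optimal Labels for Many Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence is a standard explanation for the success of linear probes in self-supervised learning. If the views of an input are independent given a latent variable with $r$ values, then each view has an $r$-dimensional representation from which every function of the other views is optimally predicted by a linear map. We prove a converse for any number $L$ of views. Whenever such representations exist, there is a label $Z$, determined by the input, that makes the views jointly $\epsilon$-independent and has entropy $\tilde O(r^{1-1/L}\epsilon^{-1/L})$. No other assumption is needed, and the bound does not depend on the sizes of the views. For every $L$, the exponent $1-1/L$ is optimal among labels determined by the input. The main step is a nuclear norm inequality for tensors, which finds a pair of views whose interaction has high rank when the other views are fixed.

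## 1 Introduction

Self-supervised learning (SSL) splits an input into views, such as patches, sentences or modalities, and learns a representation by predicting some views from others. Lee, Lei, Saunshi and Zhuo [LLSZ21] explained why a linear layer on such a representation can solve downstream tasks. They assume a latent variable given which the views are approximately independent. They note that this condition is only sufficient, and leave other mechanisms open. We study the converse.

> *If every view has a short representation that predicts the other views linearly, must some label make the views nearly independent? How much information must that label carry?*

Consider $L$ sensors, each reporting which of $r$ features it detects. One true feature triggers every sensor, and each sensor also has independent false alarms. Given the true feature, the sensors are independent. But if the false alarms sometimes coincide on all sensors, the input does not determine the true feature. A label computed from the input must then account for the coincidences. We show that this can take about $r^{1-1/L}$ bits.

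Our main result says that no linearly predictable distribution is substantially harder than this example. The result does not assume that a latent model exists. It uses only low rank and the nonnegativity of probabilities. Together, these force some view to have a short description that explains variance or reduces the effective rank.

**Contributions.**

- We show that $r$-dimensional linear predictability implies joint approximate conditional independence given a label of entropy $\tilde O(r^{1-1/L}\epsilon^{-1/L})$ (Theorem 3.1). For fixed $L$ and $\epsilon$, this is $o(1)$ bits per coordinate of the representation.
- The same label satisfies the approximate independence condition of [LLSZ21] for every choice of visible views and every bounded reconstruction target (Corollary 3.2).
- We prove a matching lower bound for every $L$ (Theorem 5.1). At inverse-polynomial accuracy, the exponent tends to one even for randomized latent variables (Proposition 5.2).

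### 1.1 Related work

**Theory for SSL.** Conditional independence underlies co-training [BM98], multi-view tensor methods [AGHKT14] and the analysis in [LLSZ21]. Other analyses use redundancy [TKH21], the spectrum of an augmentation graph [HWGM21], or low-rank structure [DX24]. These works derive good representations or estimators from a statistical assumption. We derive the statistical structure from the representations. A related gap between exact low-rank and latent variable models is studied in [AKKS20].

**Common information.** The cost of conditional independence was introduced by Wyner [Wyn75] and extended to many variables in [LXC10]. Its relaxed form is known for Gaussian pairs [SG19]. Austin [Aus18] and Eldan [Eld20] give inexpensive decompositions whose components are nearly independent in transportation distance or in covariance. We require small total correlation, which controls all bounded tests.

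**Low-rank matrices and communication.** Boolean matrices of rank $r$ have protocols of cost $O(\sqrt r)$ [Lov16, ST24]. Large constant submatrices are also known for certain nonnegative matrices [HMST24] and for Boolean matrices of small nuclear norm [BHT25]. Reducing a rank or a spectral norm along a protocol goes back to [NW95, TWXZ13]. The closest result for many parties is due to Dershowitz, Oshman and Roth [DOR21], extending [BFS86]. They found the exponent $1-1/L$ for set disjointness under product distributions. Our example is modeled on theirs, and our upper bound shows that this exponent suffices for all nonnegative low-rank tensors. We know of no earlier general bound sublinear in $r$ for three or more views.

### 1.2 Overview of results

Section 2 gives the setting. Section 3 states the main theorem and reduces it to a single step, which is short for two views. Section 4 treats three or more views and contains the main new ideas. Section 5 gives lower bounds. Proofs omitted from the main text are in the appendix.

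## 2 Preliminary

### 2.1 Notation

Logarithms and entropies are natural unless a base is shown. Constants in $O(\cdot)$ are universal, and $\tilde O$ hides a fixed power of $L\log(2r/\epsilon)$. Put $\ell=\lceil\log_2(2r)\rceil$, so that $\sum_{a\le r}1/a\le\ell$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. For a tensor $T$ and a set $B$ of modes, $\|T\|_B$ is the operator norm of the flattening whose rows are indexed by $B$.

The total correlation of $X=(X_1,\dots,X_L)\sim P$ is
$$\mathrm{TC}(X)=\mathrm{KL}\Big(P\,\Big\|\,\bigotimes_jP_{X_j}\Big).$$
It is the smallest divergence from $P$ to a product measure. We write $\mathrm{TC}(X\mid Z)$ for the average of $\mathrm{TC}(X\mid Z=z)$.

### 2.2 Setup and methodology

There are $L\ge2$ views, taking values in finite sets $\mathcal X_j$ of arbitrary size. We write $X_{-j}$ for all views except the $j$th.

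**Assumption 2.1** (Linear predictability). For each $j$ there is a map $\psi_j:\mathcal X_j\to\mathbb R^r$ such that, for every function $g$, the predictor $\mathbb E[g(X_{-j})\mid X_j]$ is linear in $\psi_j(X_j)$.

Equivalently, each of the $L$ matrices $P(x_j,x_{-j})$ has rank at most $r$. If the views are independent given a variable $Y$ with $r$ values, the assumption holds with $\psi_j=P(Y=\cdot\mid X_j)$. This is the calculation behind [LLSZ21, Lemma 3.1].

A *label* is a function $Z=z(X)$ of the input. Our labels will be leaves of a decision tree in which each node examines one view. Each node therefore corresponds to a *box*, that is, a product of subsets of the $\mathcal X_j$.

## 3 Guaranteed conditional independence from linear predictability

**Theorem 3.1** (Main result). Under Assumption 2.1, for every $\epsilon\in(0,1]$ there is a label $Z$ such that $\mathrm{TC}(X\mid Z=z)\le\epsilon$ for every $z$ of positive probability, and
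$$H(Z)\le\big(L\log(2r/\epsilon)\big)^{O(1)}\,r^{1-1/L}\,\epsilon^{-1/L}.$$

**Corollary 3.2** (One label for all pretext tasks). Let $A,B$ be disjoint sets of views, and let $g$ be vector-valued with $\|g\|\le1$. Then
$$\mathbb E\big\|\mathbb E[g(X_B)\mid X_A]-\mathbb E[\,\mathbb E[g(X_B)\mid Z]\mid X_A]\big\|^2\le2\epsilon.$$

The left side is the quantity $\epsilon_{\rm CI}^2$ of [LLSZ21, Definition 4.1].

*Proof.* By Jensen's inequality, the left side is at most $\mathbb E\|\mathbb E[g\mid X_A,Z]-\mathbb E[g\mid Z]\|^2$. Pinsker's inequality bounds this by $2I(X_A;X_B\mid Z)\le2\,\mathrm{TC}(X\mid Z)$. ∎

**Remark 3.1** (Number of values). For $\eta\le1/e$, the values of probability below $e^{-H(Z)/\eta}$ have total mass at most $\eta$. By (B.1), merging them adds at most $\eta(L\log r+\log(1/\eta))$ to $\mathrm{TC}(X\mid Z)$. Thus, for fixed $\epsilon$, a label with $\exp(\tilde O(r^{1-1/L}))$ values achieves $\mathrm{TC}(X\mid Z)\le2\epsilon$.

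### 3.1 Potentials

A *state* consists of a product measure $\mu=\bigotimes_jp_j$ and a function $s\ge0$ on its support, whose $L$ single-mode flattenings have rank at most $r$. Put
$$m=\mathbb E_\mu s,\qquad V=\mathrm{Var}_\mu s.$$
The state represents the distribution with density $s/m$. If $V\le\epsilon m^2$, this distribution has total correlation at most $\epsilon$, since $\mathrm{KL}\le\chi^2$.

Let $\mathbb E_j$ average over $x_j$. Take singular value decompositions in $L^2(\mu)$:
$$s-\mathbb E_js=\sum_a\sigma_{j,a}\,f_{j,a}(x_j)\,g_{j,a}(x_{-j}),\qquad \sigma_{j,1}\ge\sigma_{j,2}\ge\cdots.$$
The vector $f_j=(f_{j,a})_a$ has at most $r$ coordinates, mean zero and identity covariance. Set $D_j=\mathrm{diag}(\sigma_{j,a})$ and $V_j=\mathrm{Tr}\,D_j^2$. Then $V_j\le V\le\sum_jV_j$, the second inequality being Efron–Stein.

For a nonempty set $A$ of views, the function
$$\prod_{j\in A}(I-\mathbb E_j)\prod_{j\notin A}\mathbb E_j\ s$$
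is a multilinear form in $(f_j)_{j\in A}$. Call its coefficient tensor $T_A$. By orthogonality,
$$\sum_A\|T_A\|^2=V,\qquad \sum_{A\ni j}(\text{mode-}j\text{ Gram matrix of }T_A)=D_j^2.\tag{3.1}$$

Let $\lambda_0=(800\ell^2r^2)^{-1}$ and $\lambda=\lambda_0/(32r)$. Padding the singular values with zeros, define the *potentials*
$$F_0=\Big(\sum_jV_j\Big)^{1/2},\qquad F_j=\prod_{a=1}^r(\sigma_{j,a}^2+\lambda V)^{1/(2r)}\quad(1\le j\le L).$$
When $L=2$ we also use $F_*=\|T_{\{1,2\}}\|_*+\sqrt V$. Every potential is concave in each $p_j$ separately (Fact A.1), and satisfies
$$\sqrt{\lambda V}\le F\le2\sqrt{LrV}.\tag{3.2}$$

A *message* from view $j$ is a random variable $W$ obtained by passing $X_j\sim p_j$ through a channel. It replaces $p_j$ by the posterior $p_j'$, and leaves $s$ and the other factors unchanged. Primes denote quantities in the new state. If $\mathbb EF'=(1-\gamma)F$, the *rate* of the message for $F$ is
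$$\frac{\gamma}{I(X_j;W)+1}.$$

**Proposition 3.3** (Progress). In every state with $V>\epsilon m^2$, some message has rate at least $1/\Delta$ for some potential, where
$$\Delta=(L\ell)^{O(1)}r^{1-1/L}\epsilon^{-1/L}.$$

Theorem 3.1 follows by repeating this step (Appendix B).

### 3.2 Two views

Nonnegativity enters the progress step through the following lemma. It is a variational decomposition in the spirit of [Eld20].

**Lemma 3.4.** Let $h\ge0$ have mean $m_h$ under $p\otimes q$, and let $\theta>0$. There is a finitely supported random pair $(p',q')$ of probability measures, with mean $(p,q)$, such that
$$\mathbb E\,\mathrm{KL}(p'\|p)+\mathbb E\,\mathrm{KL}(q'\|q)\le m_h/\theta.$$
Moreover, for every outcome, $|\mathbb E_{p'\otimes q'}[hfg]|\le\theta$ whenever $f$ and $g$ have mean zero and variance one under $p'$ and $q'$, respectively.

*Proof.* Among random pairs with mean $(p,q)$, minimize the expectation of
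$$\mathbb E_{p'\otimes q'}h+\theta\,\mathrm{KL}(p'\|p)+\theta\,\mathrm{KL}(q'\|q).$$
A finitely supported minimizer exists by compactness and Carathéodory's theorem. The constant pair has value $m_h$, and $h\ge0$. This gives the first claim.

Now split an outcome equally into $(p'(1\pm tf),\,q'(1\mp tg))$. Per unit mass, the objective changes by $t^2(\theta-\mathbb E_{p'\otimes q'}[hfg])+O(t^3)$. Minimality, applied to both $f$ and $-f$, gives the second claim. ∎

Each coordinate of the random pair is the posterior of a message, whose information is the corresponding expected divergence. The coupling is used only in the analysis. We always send just one of the two messages.

**Lemma 3.5.** Suppose $L=2$, $V>\epsilon m^2$ and $\|T_{\{1,2\}}\|^2\ge V/2$. Then some message has rate at least $\sqrt\epsilon/(96\ell\sqrt r)$ for $F_*$.

*Proof.* Rotate the features and discard unused ones, so that $T_{\{1,2\}}=D=\mathrm{diag}(\sigma_a)$ with decreasing entries. Put $N=\mathrm{Tr}\,D$. Choose $k$ with $k\sigma_k^2\ge V/(2\ell)$, and apply Lemma 3.4 to $s$ with $\theta=\sigma_k/4$. The posterior feature covariances satisfy
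$$\mathbb E\Sigma_j\preceq I,\qquad\|\Sigma_1^{1/2}D\Sigma_2^{1/2}\|_{\rm op}\le\theta.$$

After the message of view $j$ alone, the nuclear norm is $N_j=\|D\Sigma_j^{1/2}\|_*$. By polar decomposition, there is an orthogonal $O_j$ such that $U_j=D^{1/2}\Sigma_j^{1/2}O_j$ has $\mathrm{Tr}(D^{1/2}U_j)=N_j$. Hence
$$\mathbb E\|U_j-D^{1/2}\|^2\le2(N-\mathbb EN_j).$$

Let $u,v,w$ be the $a$th columns of $U_1,U_2,D^{1/2}$. Since $\|U_1^\top U_2\|_{\rm op}\le\theta$,
$$\|u-w\|^2+\|v-w\|^2=\|u+v-w\|^2+\|w\|^2-2\langle u,v\rangle\ge\sigma_a-2\theta.$$
Summing over $a\le k$ shows that the two expected decreases of $N$ total at least $k\sigma_k/4$. The two informations total at most $4m/\sigma_k$. Since $F_*\le2\sqrt{rV}$ and $\sigma_k\le\sqrt V$, one message has rate at least
$$\frac{k\sigma_k^2}{16\sqrt{rV}\,(2m+\sigma_k)}\ge\frac{\sqrt\epsilon}{96\ell\sqrt r}.\qquad∎$$

## 4 Beyond two views

We cannot handle more views by merging them into two groups. A message that depends on a whole group can create dependence of much larger rank inside that group.

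Instead we fix all but two views. For a pair $i,j$ and a value $x$ of the remaining views, the *slice* $s_x=s(\cdot,\cdot,x)$ is a nonnegative matrix. Let $m_x$ be its mean, and write
$$(I-\mathbb E_i)(I-\mathbb E_j)s_x=f_i^\top S_xf_j.$$

**Lemma 4.1** (Slices of high rank give progress). Suppose $V>\epsilon m^2$ and $\mathbb E_x\|S_x\|_*\ge\rho\sqrt V$ for some $\rho\ge4$. Then some message has rate at least $\rho\sqrt\epsilon/(2500\,\ell r)$ for $F_i$ or $F_j$.

It remains to find a suitable pair. We first solve this problem with Gaussian vectors in place of the features. For a tensor $T$, let $\nu_{ij}(T)$ be the expected nuclear norm of the matrix obtained by contracting every mode except $i,j$ with an independent standard Gaussian vector.

**Lemma 4.2** (Some pair has high rank). Let $T$ have $n\ge2$ modes, and suppose $\|T\|_{\{j\}}\le\kappa$ for every mode $j$ except possibly one mode $b$. Let $\|\widehat T-T\|\le\|T\|/4$. Then some pair $i,j$ satisfies
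$$\nu_{ij}(\widehat T)\ge n^{-O(n)}\,\|T\|^2/\kappa.$$
If $n\ge3$, the pair can be chosen to avoid $b$.

The choice of pair matters. The form $\langle u_1,u_3\rangle\langle u_2,u_4\rangle$ has a flat spectrum in every mode, yet all its $(1,2)$ slices have rank one. Our proof is a quantitative analogue of the pendant-pair argument for symmetric submodular functions [Que98]. It is also motivated by the min-cut formula for entanglement of assistance [HOW07].

To pass from Gaussians to the actual features, we use the standard entropic optimal transport coupling.

**Lemma 4.3** (Gaussian messages). Let $f(X)$ have mean zero and identity covariance, where $X$ has finite support. Let $\Pi$ be an orthogonal projection of rank $k$, and let $\tau>0$. There is a message $G$, distributed as a standard Gaussian on the range of $\Pi$, such that
$$I(X;G)\le\tau k,\qquad\mathbb E[fG^\top]=\sqrt\tau\,(I-Q)\Pi,\qquad\text{where }Q=\mathrm{Cov}(\mathbb E[f\mid G]).$$

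*Proof sketch of Proposition 3.3 for $L\ge3$.* Fix an information budget $M$, and ignore logarithms. If a message within this budget explains a noticeable part of the variance, it reduces $F_0$. Otherwise the matrices $Q$ in Lemma 4.3 are negligible.

We select part of a tensor $T_A$ that uses about the first $k$ features of one view $b$, and only later features of the other views. The budget allows $\tau=M/k$ for view $b$ and $\tau=M/r$ for the others. When $A$ contains every view, Lemmas 4.2 and 4.3 give slices with
$$\rho^2\approx k\cdot\frac Mk\cdot\Big(\frac Mr\Big)^{L-3}.$$
Lemma 4.1 then gives rate $\rho\sqrt\epsilon/r$. This equals $1/M$ when $M^L=r^{L-1}/\epsilon$. Appendix C has the full proof.

## 5 Example: planted coincidences

We return to the sensors of the introduction. Let $r\ge2$ and $\pi=r^{-1/L}$. Draw an $L\times r$ array of independent Bernoulli$(\pi)$ bits. Choose a column uniformly at random and set all its entries to one. The views are the rows. They are independent given the chosen column, so Assumption 2.1 holds.

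**Theorem 5.1** (The exponent is optimal). For this distribution, every label $Z$ with $\mathrm{TC}(X\mid Z)\le10^{-5}$ satisfies
$$H(Z)\ge c\,r^{1-1/L}/L^2-O(L\log L),$$
where $c>0$ is universal.

The theorem covers every function of the input, whether or not it comes from a decision tree. It does not cover randomized latent variables, since the chosen column is one with only $r$ values. A different example shows that randomization does not remove the effect of many views.

**Proposition 5.2** (Randomized latent variables). There is a universal $c>0$ with the following property. For all $L,r\ge2$, some distribution satisfies Assumption 2.1 in dimension $r+1$, while every jointly distributed $Z$ with $k$ values and $\mathrm{TC}(X\mid Z)\le c/(r^2L^4)$ has
$$\log k\ge c\,r^{1-2/L}-O(\log(rL)).$$

## 6 Conclusion

Linear predictability always comes with a label that makes the views approximately independent. For a fixed number $L$ of views and a small fixed error, the worst-case entropy of this label is $r^{1-1/L}$ up to logarithmic factors.

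The result concerns the population distribution. It does not provide an efficient way to learn the label, and it does not supply the additional rank condition that [LLSZ21] use to bound labeled sample complexity. We also leave open the optimal exponent for randomized latent variables at constant accuracy when $L\ge3$.

## A Some Useful Facts

**Fact A.1.** Every potential is concave in each $p_j$ separately.

*Proof.* The variance $V$ is separately concave. Each $V_j$ is concave in $p_j$ and linear in each other factor. This handles $F_0$.

Write $s=\langle u(x_j),v(x_{-j})\rangle$ with $u,v\in\mathbb R^r$. Put $\Sigma=\mathrm{Cov}(u)$ and $\Xi=\mathbb Evv^\top$. Then
$$F_j^2=\det(\Xi^{1/2}\Sigma\,\Xi^{1/2}+\lambda VI)^{1/r}=\det(\Sigma^{1/2}\,\Xi\,\Sigma^{1/2}+\lambda VI)^{1/r}.$$
The matrix $\Sigma$ is concave in $p_j$ in the semidefinite order, and $\Xi$ is linear in each other factor. The function $\det^{1/r}$ is increasing and concave on positive semidefinite matrices. This handles $F_j$.

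For $L=2$, use the standard formula
$$\|T_{\{1,2\}}\|_*=\|\mathrm{Cov}(u)^{1/2}\mathrm{Cov}(v)^{1/2}\|_*=\inf_{Y\succ0}\tfrac12\big[\mathrm{Tr}(Y\mathrm{Cov}(u))+\mathrm{Tr}(Y^{-1}\mathrm{Cov}(v))\big].\qquad∎$$

**Fact A.2** (Strong functional representation [LE18]). If $I=I(X;W)<\infty$, then $W$ can be realized as a function of $(X,U)$, with $U$ independent of $X$, such that
$$H(W\mid U)\le I+\log_2(I+1)+4$$
when all quantities are measured in bits. In nats, this implies $H(W\mid U)+1\le4(I+1)$.

The next fact is the argument behind Pisier's bound on the Gaussian projection [Pis89].

**Fact A.3.** Let $\Phi(G)$ be a function of a standard Gaussian vector, with values in matrices of size at most $r\times r$, and let $\mathbb E\|\Phi\|^2\le V$. Its Hermite component $\Phi_d$ of degree $d\le n$ satisfies
$$\mathbb E\|\Phi_d\|_*\le(2n)^d\big(\mathbb E\|\Phi\|_*+2^{-n}\sqrt{rV}\big).$$

*Proof.* Choose $Y(G)$ of operator norm at most one with $\langle\Phi_d,Y\rangle=\|\Phi_d\|_*$. Consider the series $\sum_e t^e\,\mathbb E\langle\Phi_e,Y\rangle$. The Gaussian noise operator is an averaging operator, so the series is bounded by $\mathbb E\|\Phi\|_*$ for $|t|\le1$.

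Each coefficient is at most $\sqrt{rV}$ in absolute value. Truncation at degree $n$ therefore changes the series by at most $2^{-n}\sqrt{rV}$ for $|t|\le1/2$. Now rescale and apply V. Markov's coefficient inequality: a polynomial of degree at most $n$ bounded by one on $[-1,1]$ has $d$th coefficient at most $n^d/d!$ in absolute value. ∎

## B Omitted Proof of the Main Result

We deduce Theorem 3.1 from Proposition 3.3.

**The initial state.** Delete letters of probability zero. The conditional laws $P(X_j=\cdot\mid x_{-j})$ span a space of dimension at most $r$. Choose from them a basis of maximum volume, as in [AK08]. By Cramer's rule, every conditional law is a combination of the basis with coefficients in $[-1,1]$.

Let $p_j$ be the average of the basis. Every conditional law, and hence every mixture of them, is at most $rp_j$. Put $\mu=\bigotimes_jp_j$ and $s=P/\mu$. The chain rule for probabilities gives
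$$s\le r^L.\tag{B.1}$$
The flattenings of $s$ have the same ranks as those of $P$.

**States of boxes.** A box $\mathcal B$ with $P(\mathcal B)>0$ defines the state with measure $\mu_{\mathcal B}=\mu(\cdot\mid\mathcal B)$ and the restriction of $s$. It represents $P_{\mathcal B}=P(\cdot\mid\mathcal B)$. We make the box a leaf if $V\le\epsilon m^2$.

For each potential put
$$\Psi_F=\log\Big(1+\frac{F}{m\sqrt{\lambda\epsilon}}\Big).$$
Suppose a split along one view has $\mathbb E_\mu F'=(1-\gamma)F$. Here $\gamma\ge0$ by concavity. A child with conditional $\mu$-probability $w$ has conditional $P$-probability $wm'/m$. Thus
$$\mathbb E_P[F'/m']\le(1-\gamma)F/m.$$
By Jensen's inequality, $\Psi_F$ does not increase in $P$-expectation. In a box that is not a leaf, (3.2) gives $F/(m\sqrt{\lambda\epsilon})\ge1$, and so
$$\Psi_F-\mathbb E_P\Psi_F'\ge\gamma/2.\tag{B.2}$$

The cost of a message is measured under $\mu$, whereas $H(Z)$ is measured under $P$. To compare them, call a box *balanced* if every one-view marginal of $P_{\mathcal B}$ has density at most $16L$ with respect to that of $\mu_{\mathcal B}$. Define
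$$\Omega(\mathcal B)=128L\Delta\sum_F\Psi_F+4L\,\mathrm{KL}(P_{\mathcal B}\|\mu_{\mathcal B})+2L\,\mathbf 1\{\mathcal B\text{ is unbalanced}\}.$$
By the chain rule, the divergence also does not increase in expectation under a split. We show that every box other than a leaf has a nontrivial split whose $P$-entropy is at most the expected decrease of $\Omega$.

**Unbalanced boxes.** Each view announces whether its marginal density is at most $8L$. This split has entropy at most $L$. Let $\mathcal B^\circ$ be the child in which all views answer yes. Markov's inequality gives $\mu_{\mathcal B}(\mathcal B^\circ)\ge7/8$.

If $P_{\mathcal B}(\mathcal B^\circ)\le1/2$, the chain rule and Pinsker's inequality show that the expected divergence decreases by at least $2(3/8)^2>1/4$. Otherwise $\mathcal B^\circ$ is balanced and is reached with probability greater than $1/2$. In both cases $\Omega$ decreases by at least $L$ in expectation.

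**Balanced boxes.** Take the message $W$ and potential $F$ from Proposition 3.3, and apply Fact A.2. Each value $u$ of $U$ defines a deterministic split of one view. Let $H_u$ be its $\mu$-entropy and $\gamma_u$ its relative decrease of $F$.

Conditioning on $(W,U)$ refines conditioning on $W$. Concavity therefore gives $\mathbb E\gamma_U\ge(I+1)/\Delta$. Also $\mathbb E(H_U+1)\le4(I+1)$. Fix $u$ with
$$\gamma_u\ge\frac{H_u+1}{4\Delta}.$$
The $P$-entropy of this split is at most its cross-entropy against $\mu_{\mathcal B}$, which is at most $16LH_u$ by balance. By (B.2), the first term of $\Omega$ decreases by at least $16L(H_u+1)$. The last term increases by at most $2L$. This proves the claim.

**Summation.** The sets are finite, so the tree terminates. Each leaf has total correlation at most $\epsilon$. The chain rule for entropy gives $H(Z)\le\Omega(\text{root})$. By (B.1) and (3.2), the divergence and each $\Psi_F$ are $O(L\log(2r/\epsilon))$ at the root. There are at most $L+2$ potentials, and the theorem follows. ∎

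## C Omitted Proofs Beyond Two Views

### C.1 Proof of Lemma 4.1

**Choosing a slice.** Call a feature of view $i$ *large* if $\sigma_{i,a}^2\ge\lambda_0V$, and likewise for view $j$. Write $S_x=S_x^++S_x^-$, where $S_x^+$ keeps the entries whose row and column are both large. By (3.1),
$$\mathbb E\|S_x\|^2\le V,\qquad\mathbb E\|S_x^-\|_*\le\sqrt r\,\sqrt{2r\lambda_0V}=\frac{\sqrt V}{20\ell}.$$

Let $t_x$ be the sum of the singular values of $S_x^+$ after the first $\lfloor\rho^2/16\rfloor$. The omitted values have expected sum at most $\rho\sqrt V/4$. Since $\mathbb Em_x=m$ and $\rho\ge4$,
$$\mathbb E\Big[t_x-18\ell\|S_x^-\|_*-\frac{\rho\sqrt V}{2m}\,m_x\Big]\ge\frac{\rho\sqrt V}{4}-\frac{19}{20}\sqrt V>0.$$
Fix $x$ for which the bracket is positive. There is an index $a>\rho^2/16$ such that the $a$th singular value $\sigma$ of $S_x^+$ satisfies $a\sigma\ge t_x/\ell$. Consequently,
$$a\sigma>18\|S_x^-\|_*,\qquad a\sigma>\frac{\rho\sqrt\epsilon\,m_x}{2\ell}.\tag{C.1}$$

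Apply Lemma 3.4 to $s_x$ with $\theta=\sigma/9$. The informations of the two messages satisfy
$$I_i+I_j+2\le\frac{18\ell a}{\rho\sqrt\epsilon}+\frac{32a}{\rho^2}\le\frac{26\ell a}{\rho\sqrt\epsilon}.\tag{C.2}$$

**Counting lost dimensions.** Let $\Sigma_i,\Sigma_j$ be the posterior covariances of $f_i,f_j$. They have expectation at most $I$, and
$$\|\Sigma_i^{1/2}S_x\Sigma_j^{1/2}\|_{\rm op}\le\theta.$$
Let $n_i$ count the eigenvalues below $1/4$ in the principal block of $\Sigma_i$ on the large features. Define $n_j$ in the same way.

By the singular value inequalities for products, $\Sigma_i^{1/2}S_x^+\Sigma_j^{1/2}$ has at least $a-n_i-n_j$ singular values of size at least $\sigma/4>2\theta$. Therefore
$$a-n_i-n_j\le\theta^{-1}\|\Sigma_i^{1/2}S_x^-\Sigma_j^{1/2}\|_*.$$
For unit vectors $y,z$, Cauchy–Schwarz gives $\mathbb E\big[\|\Sigma_i^{1/2}y\|\,\|\Sigma_j^{1/2}z\|\big]\le1$. Expanding $S_x^-$ in singular vectors shows that the last nuclear norm has expectation at most $\|S_x^-\|_*$. With (C.1), this gives
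$$\mathbb E(n_i+n_j)\ge a/2.\tag{C.3}$$

**Decreasing a potential.** Consider the message of view $i$ alone. Pad matrices to size $r$, and put
$$E=D_i^2+\lambda VI,\qquad\Gamma=E^{-1/2}(D_i\Sigma_iD_i+\lambda V'I)E^{-1/2}.$$
Then $\mathbb E\Gamma\preceq I$ and $F_i'/F_i=(\det\Gamma)^{1/(2r)}$. If $\xi_1,\dots,\xi_r$ are the eigenvalues of $\Gamma$, the arithmetic–geometric mean inequality gives
$$\frac{\mathbb EF_i'}{F_i}\le\frac1r\,\mathbb E\sum_e\sqrt{\xi_e}\le1-\frac1{2r}\,\mathbb E\sum_e(1-\sqrt{\xi_e})^2.$$

Take $y$ in the $n_i$-dimensional eigenspace defined above, and set $w=D_i^{-1}y$ on the large features. Then
$$w^\top(D_i\Sigma_iD_i+\lambda V'I)w\le\Big(\frac14+\frac{\lambda V'}{\lambda_0V}\Big)\|y\|^2,\qquad w^\top Ew\ge\|y\|^2.$$
Thus $\Gamma$ has at least $n_i$ eigenvalues at most $1/2$, unless $V'>8rV$. That event has probability at most $1/(8r)$, and $n_i\le r$. Since $(1-2^{-1/2})^2>1/12$, the relative decrease of $F_i$ is at least $(\mathbb En_i-1/8)/(24r)$.

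The same holds for $j$. By (C.3), the two relative decreases total at least $a/(96r)$. Dividing by (C.2) proves the lemma. ∎

### C.2 Proof of Lemma 4.2

We need two estimates. The first is a special case of the operator form of weak monotonicity in [LKH23]. We include a direct proof.

**Claim C.1.** Let $i,j,b$ be distinct modes. Suppose $\|U\|_{\{i\}}\le1$ and $\|W\|_{\{j\}}\le1$. Suppose all nonzero singular values of $U$ across $\{i,b\}$, and of $W$ across $\{j,b\}$, are at least $t$. Then
$$|\langle U,W\rangle|\le t^{-2}\|U\|\|W\|.$$

*Proof.* Write the two singular value decompositions as $U=\sum_\alpha E_\alpha\otimes u_\alpha$ and $W=\sum_\beta E'_\beta\otimes w_\beta$. Here the $E_\alpha$ are orthonormal matrices on modes $(i,b)$, and the $E'_\beta$ are orthonormal matrices on modes $(j,b)$.

The mode-$i$ Gram matrix of $U$ is $\sum_\alpha\|u_\alpha\|^2E_\alpha E_\alpha^\top$. Hence $\sum_\alpha E_\alpha E_\alpha^\top\preceq t^{-2}I$, and the same holds for the $E'_\beta$. Finally,
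$$\langle U,W\rangle=\sum_{\alpha,\beta}\langle E_\alpha^\top w_\beta,\ {E'_\beta}^{\!\top}u_\alpha\rangle,$$
and Cauchy–Schwarz gives the claim. ∎

Write $U^g$ for the contraction of mode $b$ with a standard Gaussian vector $g$.

**Claim C.2.** Suppose $t\ge1$, $\|U\|_{\{j\}}\le1$ and $\|U\|_{\{j,b\}}\le t$. The mode-$j$ flattening $Y$ of $U^g$ satisfies
$$\mathbb E\|YY^\top\|^2\le3t^2\|U\|^2.$$

*Proof.* Write $Y=\sum_cg_cU_c$. Wick's formula gives
$$\mathbb E\|YY^\top\|^2=\Big\|\sum_cU_cU_c^\top\Big\|^2+\Big\|\sum_cU_c^\top U_c\Big\|^2+\sum_{c,d}\mathrm{Tr}\big((U_cU_d^\top)^2\big).$$
The first term is at most $\|U\|^2$, and the second is at most $t^2\|U\|^2$. The third is at most $\sum_{c,d}\|U_cU_d^\top\|^2$, which equals the second. ∎

Applying an orthogonal projection to one mode cannot increase $\nu_{ij}$. For modes $i,j$, this is a property of the nuclear norm. For the other modes, it follows from Jensen's inequality.

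**The case $\widehat T=T$.** We prove by induction that the sum of $\nu_{ij}(T)$ over the permitted pairs is at least $c_n\|T\|^2/\kappa$, where $c_n=n^{-O(n)}$. For $n=2$, take $c_2=1$.

Let $n\ge3$, assume $T\ne0$, and scale so that $\kappa=1$. Put
$$\eta=1/(4n),\qquad t=1/\eta,\qquad\Lambda=2\eta^{-7}.$$
For a tensor $U$ and $j\ne b$, let $U^{[j]}$ be the part of its singular value decomposition across $\{j,b\}$ with singular values greater than $t$. Both $U^{[j]}$ and $U-U^{[j]}$ can be obtained by a projection on either side of this cut. Neither operation therefore increases any single-mode operator norm.

We claim that there are a tensor $U$ and a mode $i\ne b$ such that $\|U\|_{\{j\}}\le1$ for all $j\ne b$, and
$$\langle T,U\rangle=\|U\|^2,\qquad\eta\|T\|\le\|U\|\le\|T\|,\qquad\|U^{[j]}\|\le\frac{\eta\|U\|^2}{\|T\|}\quad(j\ne i,b).\tag{C.4}$$
If $\|T^{[j]}\|\le\eta\|T\|$ for all $j\ne b$, take $U=T$ and any $i\ne b$. Otherwise take $U=T^{[i]}$ with $\|U\|>\eta\|T\|$. Claim C.1, applied to $U$ and $U^{[j]}$, gives $\|U^{[j]}\|\le\eta^2\|U\|$. This proves (C.4).

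Now contract mode $b$. For $j\ne i,b$, let $R_j$ project onto the mode-$j$ singular directions of $T^g$ with singular value greater than $\Lambda$. Its rank is at most $\|T^g\|^2/\Lambda^2$. Define
$$T^\circ=\prod_{j\ne i,b}(I-R_j)\,T^g.$$
This tensor has $n-1$ modes, and $\|T^\circ\|_{\{j\}}\le\Lambda$ for $j\ne i$. We show that it keeps a substantial part of the norm.

For a projection $R$ and a matrix $Y$, we have $\|RY\|^2\le\sqrt{\mathrm{rank}\,R}\,\|YY^\top\|$. Claim C.2 and Cauchy–Schwarz thus give
$$\mathbb E\|R_j(U-U^{[j]})^g\|^2\le\frac{\sqrt3\,t}{\Lambda}\|T\|^2\le\eta^6\|T\|^2.$$
Together with (C.4), this yields $(\mathbb E\|R_jU^g\|^2)^{1/2}\le2\eta\|U\|^2/\|T\|$. Therefore
$$\begin{aligned}\|U\|^2=\mathbb E\langle T^g,U^g\rangle&\le\|U\|\,(\mathbb E\|T^\circ\|^2)^{1/2}+\|T\|\sum_{j\ne i,b}(\mathbb E\|R_jU^g\|^2)^{1/2}\\&\le\|U\|\,(\mathbb E\|T^\circ\|^2)^{1/2}+\|U\|^2/2.\end{aligned}$$
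It follows that $\mathbb E\|T^\circ\|^2\ge\eta^2\|T\|^2/4$.

For each pair avoiding $b$, we have $\nu(T)=\mathbb E\nu(T^g)\ge\mathbb E\nu(T^\circ)$. Apply the induction hypothesis to $T^\circ$, with exceptional mode $i$. We obtain the claim with $c_n=c_{n-1}\eta^9/8$.

**General $\widehat T$.** For $j\ne b$, let $R_j$ project onto the mode-$j$ singular directions of $\widehat T$ with singular value greater than $5n\kappa$. Then
$$\|R_jT\|\le\kappa\sqrt{\mathrm{rank}\,R_j}\le\frac{\|\widehat T\|}{5n}\le\frac{\|T\|}{4n}.$$
Hence $\prod_{j\ne b}(I-R_j)\widehat T$ has norm at least $\|T\|/2$. Its single-mode operator norms outside $b$ are at most $5n\kappa$. Apply the previous case to this tensor. ∎

### C.3 Proof of Lemma 4.3

Let $p$ be the law of $X$, and let $G$ be standard Gaussian on the range of $\Pi$. Minimize
$$\alpha\longmapsto\mathbb E\log\sum_xe^{\alpha_x+\sqrt\tau\langle f(x),G\rangle}-\sum_xp(x)\alpha_x.$$
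This function is invariant under adding a constant to $\alpha$, and it is at least $\max_x\alpha_x-\sum_xp(x)\alpha_x$. It therefore has a minimizer. Define a coupling by
$$\Pr(X=x\mid G)\propto e^{\alpha_x+\sqrt\tau\langle f(x),G\rangle}.$$
Stationarity says that $X$ has law $p$. Gaussian integration by parts gives
$$\mathbb E[fG^\top]=\sqrt\tau\,\mathbb E[\mathrm{Cov}(f\mid G)]\,\Pi=\sqrt\tau\,(I-Q)\Pi.$$

The log density of the coupling relative to the product of its marginals is $\sqrt\tau\langle f(x),g\rangle$, plus a function of $x$, plus a function of $g$. Its expectation under the product is nonpositive. Subtracting that expectation gives
$$I(X;G)\le\sqrt\tau\,\mathbb E\langle f,G\rangle\le\tau k.\qquad∎$$

### C.4 Proof of Proposition 3.3

Set
$$\delta=\frac1{64L^3\ell},\qquad M=\big\lceil(L\ell)^{c_0}r^{1-1/L}\epsilon^{-1/L}\big\rceil,$$
where $c_0$ is a large universal constant. The implicit constants below do not depend on $c_0$.

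**Step 1: messages that explain variance.** For a message $W$ from view $j$, put $Q=\mathrm{Cov}(\mathbb E[f_j\mid W])$. The expected decrease of $F_0^2$ is $\mathrm{Tr}(D_j^2Q)$. If this is at least $\delta V$ and the information is at most $M$, the rate is at least $\delta/(2L(M+1))$, and we are done. We may therefore assume
$$\mathrm{Tr}(D_j^2Q)\le\delta V\quad\text{for every message with information at most }M.\tag{C.5}$$

Consider sending the first $M$ coordinates of $f_j$ plus standard Gaussian noise. This message has information at most $M$. Linear estimation gives $Q_{aa}\ge1/2$ for $a\le M$. Hence
$$\sum_{a\le M}\sigma_{j,a}^2\le2\delta V.\tag{C.6}$$
In particular $M<r$, since $V\le\sum_jV_j$. Also $\|T_{\{j\}}\|^2\le\sigma_{j,1}^2\le2\delta V$. For $L=2$, Lemma 3.5 now finishes the proof. Assume from here on that $L\ge3$.

**Step 2: choosing a scale.** Discard the tensors $T_{\{j\}}$, and discard all entries of the other tensors that have an index at most $M$. By (3.1) and (C.6), the remaining entries have total squared norm at least $V/2$.

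Classify each remaining entry by a mode $b$ with smallest index $a_b$, and by the value $k\in\{M,2M,4M,\dots\}$ with $k<a_b\le2k$. There are at most $L\ell$ classes. Fix a heaviest class $(b,k)$.

Let $\Pi_b$ keep the coordinates up to $2k$. For $j\ne b$, let $\Pi_j$ keep the coordinates after $k$. In the rest of the proof, $A$ ranges over sets containing $b$ with $|A|\ge2$. The tensors $T_A^\circ=(\bigotimes_{j\in A}\Pi_j)T_A$ satisfy
$$\sum_A\|T_A^\circ\|^2\ge\frac V{2L\ell},\qquad\|T_A^\circ\|_{\{j\}}\le\sigma_{j,k+1}\le\sqrt{V/k}\quad(j\ne b).\tag{C.7}$$

**Step 3: choosing a pair.** Apply Lemma 4.3 independently to the views, with projections $\Pi_j$ and
$$\tau_b=M/(2k),\qquad\tau_j=M/r\quad(j\ne b).$$
Each message $G_j$ has information at most $M$. Let $Q_j$ be its covariance matrix from that lemma, and put
$$\widehat T_A=\Big(\bigotimes_{j\in A}\Pi_j(I-Q_j)\Big)T_A.$$
Since $0\preceq Q_j\preceq I$, telescoping gives $\|\widehat T_A-T_A^\circ\|\le\sum_{j\in A}\|Q_jT_A\|$. By (3.1) and (C.5),
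$$\sum_A\|\widehat T_A-T_A^\circ\|^2\le L\sum_j\mathrm{Tr}(D_j^2Q_j^2)\le L^2\delta V.$$
Comparing with (C.7), we find a set $A$ with
$$\|T_A^\circ\|^2-16\|\widehat T_A-T_A^\circ\|^2\ge\frac{2^{-L}V}{4L\ell}.$$
Lemma 4.2 gives a pair $i,j\in A$ such that
$$\nu_{ij}(\widehat T_A)\ge(L\ell)^{-O(L)}\sqrt{kV}.\tag{C.8}$$
Write $J=A\setminus\{i,j\}$ and $d=|J|$. If $d\ge1$, then $b\in J$.

**Step 4: returning to the actual slices.** Define
$$\Phi(G_J)=T_A\big(\cdot,\cdot,(\mathbb E[f_l\mid G_l])_{l\in J}\big).$$
We obtain $\Phi$ from $S_x$ by averaging over views outside $A$, centering in each view of $J$, and conditioning on $G_J$. Consequently,
$$\mathbb E\|\Phi\|_*\le2^d\,\mathbb E\|S_x\|_*,\qquad\mathbb E\|\Phi\|^2\le V.$$

Each function $\mathbb E[f_l\mid G_l]$ has mean zero and linear Hermite component $\sqrt{\tau_l}(I-Q_l)G_l$. The degree-$d$ component of $\Phi$ is obtained by inserting these linear components into $T_A$. The additional operators on modes $i,j$ in $\widehat T_A$ are contractions. Thus
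$$\mathbb E\|\Phi_d\|_*\ge\nu_{ij}(\widehat T_A)\prod_{l\in J}\sqrt{\tau_l}.$$
Fact A.3 with $n=L\ell$, together with (C.8), gives
$$\mathbb E\|S_x\|_*\ge\Big[(L\ell)^{-O(L)}\Big(k\prod_{l\in J}\tau_l\Big)^{1/2}-1\Big]\sqrt V.$$

If $d=0$, use $k\ge M$. If $d\ge1$, use $k\tau_b=M/2$ and $d-1\le L-3$. Since $M<r$, both cases give
$$k\prod_{l\in J}\tau_l\ge\frac M2\Big(\frac Mr\Big)^{L-3}\ge\frac{(L\ell)^{c_0L}}2\cdot\frac{r^2}{\epsilon M^2}.$$
For sufficiently large $c_0$, we conclude that $\mathbb E\|S_x\|_*\ge\rho\sqrt V$ with $\rho=4r/(M\sqrt\epsilon)\ge4$. Lemma 4.1 supplies a message of rate at least $1/(625\ell M)$. ∎

## D Omitted Proofs for the Examples

### D.1 Proof of Theorem 5.1

Let $\mu=\bigotimes_jp_j$ be the law of the array before planting. Call an all-ones column a *hit*, and let $K$ count the hits. Since $\pi^L=1/r$, the planted law is $P=K\mu$. Under $P$, the variable $K-1$ is binomial with parameters $r-1$ and $1/r$. Hence $P(K=1)\ge1/e$ and $\mathbb E_PK\le2$.

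**Claim D.1.** Every product measure $q=\bigotimes_jq_j$ on the rows satisfies
$$q(K\ge2)\ge\frac18\,q(K=1)-\frac{4L^2}{\pi r}\,\mathrm{KL}(q\|\mu).$$

*Proof.* Reveal the columns in a fixed order. Given the past, the bits of the next column are independent. Call that column *deficient* if some bit has conditional mean below $(1-1/(2L))\pi$. Such a bit has divergence at least $\pi/(8L^2)$ from Bernoulli$(\pi)$. By the chain rule, the expected number of deficient columns is at most $8L^2\,\mathrm{KL}(q\|\mu)/\pi$.

Every other column is a hit with conditional probability at least $1/(2r)$. Summing over the position of the second hit gives
$$q(K\ge2)\ge\frac1{2r}\Big[\sum_tq(\text{exactly one hit precedes }t)-\frac{8L^2}{\pi}\mathrm{KL}(q\|\mu)\Big].$$
Averaged over all orders, the sum is at least $q(K=1)(r-1)/2\ge q(K=1)\,r/4$. ∎

Let $Z=z(X)$ have $\mathrm{TC}(X\mid Z)\le10^{-5}$. Define
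$$Q(x,z)=P(z)\prod_jP(x_j\mid z).$$
Pinsker's inequality gives $\eta:=\|P_{XZ}-Q\|_1\le\sqrt{2\cdot10^{-5}}$. Put $h_{j,z}=P(X_j=\cdot\mid z)/p_j$ and $R(x,z)=P(z)\prod_jh_{j,z}(x_j)$. Then
$$Q(x,z)=\mu(x)R(x,z),\qquad P(x,z)=\mu(x)K(x)\,\mathbf 1\{z=z(x)\}.$$
The second identity is where we use that $Z$ is determined by the input.

On the support of $Q$, define
$$W_j=\lceil20L\log h_{j,Z}(X_j)\rceil,\qquad\widehat R=P(Z)\exp\Big(\frac1{20L}\sum_jW_j\Big).$$
Then $R\le\widehat R\le e^{1/20}R$. Let $\mathcal G=\{\widehat R\le3/2\}$.

On $\mathcal G\cap\{K\ge2\}$, either $P(x,z)=0$ or $P(x,z)\ge\frac43Q(x,z)$. On $\mathcal G^c\cap\{K=1\}$, we have $P(x,z)\le\frac34Q(x,z)$. Therefore
$$Q(\mathcal G,\ K\ge2)\le3\eta,\qquad Q(\mathcal G,\ K=1)\ge1/e-5\eta.$$

Given $(Z,W_1,\dots,W_L)$, the measure $Q$ is a product over rows, and $\mathcal G$ is determined. Apply Claim D.1 to these conditional measures and average over $\mathcal G$. This gives
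$$\mathbb E_Q\,\mathrm{KL}(Q_{X\mid Z,W}\|\mu)\ge c'\pi r/L^2\tag{D.1}$$
for a universal $c'>0$.

Put $d_j=\mathbb E\,\mathrm{KL}(P_{X_j\mid Z}\|p_j)$. The left side of (D.1) equals $\sum_j(d_j+H(W_j\mid Z))$. Moreover,
$$\sum_jd_j\le\mathbb E\,\mathrm{KL}(P_{X\mid Z}\|\mu)=H(Z)+\mathbb E_P\log K\le H(Z)+1.$$
Since $y\log y\ge-1/e$, we have $\mathbb E|\log h_{j,Z}(X_j)|\le d_j+1$. An integer-valued variable $W$ has entropy at most $\log(1+\mathbb E|W|)+O(1)$. Hence $H(W_j\mid Z)\le d_j+O(\log L)$.

The left side of (D.1) is thus at most $2H(Z)+O(L\log L)$. Since $\pi r=r^{1-1/L}$, the theorem follows. ∎

### D.2 Proof of Proposition 5.2

With positive probability, an order-$L$ tensor of independent signs on $\mathbb R^r$ defines a multilinear form bounded by $O(\sqrt{rL\log L})$ on unit vectors [TS14]. Normalize such a form $h$ so that
$$|h(u_1,\dots,u_L)|\le\prod_j\|u_j\|.$$
Let $\mu$ be the product of $L$ uniform measures on $\{\pm r^{-1/2}\}^r$. Then $\beta:=\mathbb E_\mu h^2\ge c'/(rL^2)$. The distribution $P=(1+h)\mu$ has uniform one-view marginals and flattening ranks at most $r+1$. Also $\mathbb E_Ph=\beta$.

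Suppose $Z$ has $k$ values and $\mathrm{TC}(X\mid Z)\le\beta^2/32$. Put $\bar x_{j,z}=\mathbb E[X_j\mid Z=z]$. Pinsker's inequality and multilinearity give
$$\mathbb E\,h(\bar x_{1,Z},\dots,\bar x_{L,Z})\ge3\beta/4.$$
Values of probability below $\beta/(4k)$ contribute at most $\beta/4$. Thus some $z$ with $P(z)\ge\beta/(4k)$ has $\prod_j\|\bar x_{j,z}\|\ge\beta/2$.

Each $X_j$ is sub-Gaussian with variance parameter $1/r$, so $\|\bar x_{j,z}\|^2\le(2/r)\log(1/P(z))$. It follows that
$$\log(4k/\beta)\ge\frac r2\Big(\frac\beta2\Big)^{2/L}\ge c\,r^{1-2/L}.\qquad∎$$
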